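# Generalization Analysis of Agnostic Learning at Every Noise Level via Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An information measure is shown to certify the minimax risk of binary classification, including its dependence on the noise level. For every class of VC dimension $d$ and every integer $k\ge1$, a learning algorithm is built from Gibbs probability measures whose conditional mutual information (CMI) is $O(k^2d)$, for every sample size $n$ and every data-generating measure. The CMI generalization bound for this algorithm certifies an expected excess risk of order
$$k^3\Big(\sqrt{L^*d/n}+(d/n)\log^{(k)}(n/d)\Big),$$
where $L^*$ is the unknown best risk in the class and $\log^{(k)}$ is the $k$-fold logarithm. Hence, information $O(d)$ certifies the minimax rate whenever $nL^*/d$ exceeds any fixed iterated logarithm of $n/d$. At the remaining noise levels, the loss is a power of $\log^*(n/d)$. Conversely, any algorithm that exactly matches the best empirical risk can require CMI of order $d\log(n/d)$, even if it is improper.

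## 1 Introduction

The generalization gap of a learning algorithm can be written in terms of information measures. Zou, Perlaza, Esnaola, and Altman (2024) derive such identities from the worst-case data-generating probability measure, and recover the expression of Aminian et al. (2021) for the Gibbs algorithm. An identity, however, does not say how small its terms can be for an algorithm that fits the data. This leaves open whether information measures can explain the best generalization that is statistically possible.

For binary classification the benchmark is known. If the class has VC dimension $d$ and best risk $L^*$ bounded away from $1/2$, the minimax expected excess risk has order
$$\sqrt{L^*d/n}+d/n. \tag{1}$$
The lower bound is classical (Devroye, Györfi, and Lugosi 1996). The matching upper bound at every $L^*$ is due to Mathiasen, Qian, and Zhivotovskiy (2026). This paper studies how much information an algorithm must reveal about its training data to attain (1).

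### 1.1 Related Works

Bounds based on the mutual information between the data and the model (Russo and Zou 2016; Xu and Raginsky 2017) can be vacuous already for thresholds (Bassily et al. 2018). Steinke and Zakynthinou (2020a) introduced CMI to avoid this. They proved that every VC class has an empirical risk minimizer with CMI at most $d\log n+2$, which certifies (1) with $d\log n$ in place of $d$. Steinke and Zakynthinou (2020b) asked whether $O(d)$ is achievable.

Haghifam et al. (2021) answered negatively for proper algorithms in the realizable case. Hanneke and Wang (2026) obtained $O(d)$ in the realizable case for the *evaluated* CMI. That quantity sees only the losses on the supersample, and they leave the question for CMI open. For small positive $L^*$, proper algorithms cannot attain (1) in general, whatever information they use (Hanneke, Larsen, and Zhivotovskiy 2024).

The proofs below build on several earlier ideas:

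- Models are represented through a fixed order, as in Steinke and Zakynthinou (2020a).
- Information is controlled by leave-one-out divergences, as in Feldman and Steinke (2018), and by subsampling, as in Blanc (2023).
- Multiscale Gibbs measures appear in Asadi and Abbe (2020).
- Training successive models on what earlier models leave unresolved, which produces iterated logarithms, goes back to Simon (2015).
- Section 5 combines a variant of the convex distance of Talagrand (1995) with bagging (Breiman 1996).

### 1.2 Contributions

The first contribution (Theorem 1) is an algorithm with CMI $O(k^2d)$. On every dataset, its expected number of errors exceeds the best number in the class, $\mathrm{OPT}$, by $O\big(k^3(\sqrt{d\,\mathrm{OPT}}+d\log^{(k)}(n/d))\big)$. The information is that of the entire output classifier, and the algorithm is not given the noise level. The main device is a convex surrogate of the empirical risk whose sensitivity depends on the number of errors and not on $n$.

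The second contribution (Theorem 2) is a converse. An excess of smaller order than $\sqrt{d\,\mathrm{OPT}}$ is incompatible with CMI $O(d)$ as $\mathrm{OPT}/d$ grows.

The third contribution (Theorem 3) is the resulting risk bound. For fixed $k$, it matches (1) up to constants whenever $L^*\ge(d/n)(\log^{(k)}(n/d))^2$. For $k=\log^*(n/d)$, it matches (1) at every $L^*$ up to a factor $O(k^3)$.

### 1.3 Notation

Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Throughout, $n\ge d\ge1$,
$$\ell_0=n/d,\qquad \ell_{j+1}=\max\{1,\log\ell_j\},$$
and $\log^*(n/d)$ is the least $k\ge1$ with $\ell_k=1$.

The function $t\mapsto\log^2(e+t)$ is concave on $[0,\infty)$. For $\kappa\ge1$ and nonnegative $t_j$,
$$t_0\le\ell_0\ \text{ and }\ t_{j+1}\le\kappa\log^2(e+t_j)\quad\Longrightarrow\quad t_j\le36\kappa^2\ell_j^2. \tag{2}$$
This follows by induction from $\log(e+36\kappa^2\ell_j^2)\le6\sqrt\kappa\,\ell_{j+1}$.

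For finitely supported probability measures, let $\mathsf H^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$, which is jointly convex. If $P,P'$ are the normalizations of nonnegative vectors $W,W'$, the triangle inequality gives
$$\mathsf H^2(P,P')\le4\,\|\sqrt W-\sqrt{W'}\|_2^2\,/\,\|W\|_1. \tag{3}$$
In particular,
$$P'\propto e^{f}P\ \text{ and }\ |f|\lesssim1\quad\Longrightarrow\quad\mathsf H^2(P,P')\lesssim\mathbb E_Pf^2. \tag{4}$$

## 2 Problem Formulation

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$. A dataset is a tuple $z=(z_i)_{i\in I}$ with $z_i=(x_i,y_i)\in\mathcal X\times\{0,1\}$ and $I\subseteq\{1,\dots,n\}$. Deleting the index $i$ gives $z^{-i}$. Let
$$\mathrm{err}(f)=|\{i:f(x_i)\ne y_i\}|,\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h).$$
An algorithm $Q$ assigns to each dataset $z$ a probability measure $Q_z$ on classifiers, which need not belong to $\mathcal H$. All the output laws constructed below have finite support.

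**Definition 1** (Steinke and Zakynthinou 2020a). Given $n$ pairs $\tilde z=(z_{i,0},z_{i,1})_{i\le n}$, let $V$ be uniform on $\{0,1\}^n$, let $z_V=(z_{i,V_i})_{i\le n}$, and let $f\sim Q_{z_V}$. Then $\mathrm{CMI}(Q)=\sup_{\tilde z}I(f;V)$.

For an index set $J$ and $A\subseteq\mathcal X$, write $J\cap A=\{i\in J:x_i\in A\}$, and define $J\setminus A$ likewise. The *trace* of $A$ on $J$ is the vector $(\mathbf 1\{x_i\in A\})_{i\in J}$. The Hamming distance between traces is denoted by $\mathrm{dist}_J$. The classifier $g\oplus A$ is $g$ with its values flipped on $A$.

A family $\mathcal A$ of subsets of $\mathcal X$ is *admissible* if it contains $\emptyset$, has VC dimension at most $20d$, and carries a fixed well-order. Its *net* $\mathcal N(J)$ consists of the first member of $\mathcal A$ with each trace on $J$. Thus $J'\subseteq J$ implies $\mathcal N(J')\subseteq\mathcal N(J)$.

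The following classical facts hold for families of VC dimension $O(d)$. The $\varepsilon_i$ are independent uniform signs.

**(F1)** The logarithm of the number of traces on $J$ is $\lesssim d\log(e+|J|/d)$ (Sauer 1972). Sauer's lemma also shows that pairwise intersections, or pairwise symmetric differences, of a family of VC dimension at most $v$, with $v\ge1$, have VC dimension at most $10v$.

**(F2)** Call two traces an *edge* if they differ in exactly one index. For all nonnegative weights $W$ on traces,
$$\sum_{\text{edges }\{u,u'\}}\min\{W(u),W(u')\}\lesssim d\sum_uW(u).$$
This is the edge bound of Haussler, Littlestone, and Warmuth (1994), integrated over the sets $\{W>t\}$.

**(F3)** For every real vector $c$, $\ \mathbb E\sup_A|\sum_i\varepsilon_ic_i\mathbf 1\{x_i\in A\}|\lesssim\sqrt d\,\|c\|_2$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1).

**(F4)** If the $\chi_i$ are $1$-Lipschitz and $T$ is a bounded set of vectors, then $\mathbb E\sup_{t\in T}\sum_i\varepsilon_i\chi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i$ (Ledoux and Talagrand 1991, Section 4.2).

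## 3 Sensitivity to Deletions

The *sensitivity* of a randomized procedure $Q$ at $z$ is
$$\sigma(Q,z)=\sum_{i\in I}\mathsf H^2(Q_z,Q_{z^{-i}}).$$
The next two lemmas show that it bounds CMI and that it composes.

**Lemma 1.** $\mathrm{CMI}(Q)\le2\sup_z\sigma(Q,z)$.

*Proof.* The logarithmic Sobolev inequality of Gross (1975) states that $\mathrm{Ent}(F^2)\le\frac12\sum_i\mathbb E(F(V)-F(V^i))^2$, where $V^i$ is $V$ with bit $i$ flipped. Apply it to $F(V)=\sqrt{Q_{z_V}(f)}$ and sum over $f$. This gives
$$I(f;V)\le\tfrac12\sum_i\mathbb E\,\mathsf H^2(Q_{z_V},Q_{z_{V^i}}).$$
The datasets $z_V$ and $z_{V^i}$ have the same law and coincide once $i$ is deleted. The triangle inequality for $\mathsf H$ completes the proof. ∎

Up to its constant, the following lemma is due to Jayram (2009).

**Lemma 2.** Suppose a procedure draws $Y_1,\dots,Y_m$ in turn. Let $\sigma_t$ be the sensitivity at $z$ of step $t$, with the earlier outputs held fixed. Then any function of $(Y_1,\dots,Y_m)$ has sensitivity at most $8\,\mathbb E\sum_t\sigma_t$, where the expectation is over the run on $z$.

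*Proof.* Let $D(p,q)=\sum(p-q)^2/(p+q)$, so that $\mathsf H^2\le D\le2\mathsf H^2$. Fix $i$, and let $P,P'$ be the laws of the whole sequence under $z$ and $z^{-i}$. Let $\Lambda_t=P'(Y_{\le t})/P(Y_{\le t})$.

Suppose $\Lambda_{t-1}=\Lambda>0$, and let $p,q$ be the two laws of the next step. The conditional expected increment of $1/(1+\Lambda_t)$ under $P$ is
$$\sum\frac{p^2}{p+\Lambda q}-\frac1{1+\Lambda}=\frac{\Lambda^2}{(1+\Lambda)^2}\sum\frac{(p-q)^2}{p+\Lambda q}\le D(p,q).$$
If $\Lambda=0$, the increment is zero. The total expected increment is $\sum P^2/(P+P')-\frac12=\frac14D(P,P')$. Sum over $i$ and apply data processing. ∎

Below, every index set handed to a step has the form $\{i:z_i\in\mathcal Z\}$, where $\mathcal Z$ is determined by earlier outputs. Deleting $i$ from the dataset therefore only deletes $i$ from that index set.

Parameters are set through *size estimates*. The size estimate of $t=t_0+|J|$, with $t_0\ge1$ fixed, is $M=2^{\lceil\zeta+\log_2t\rceil}$ with $\zeta$ uniform on $[0,1]$. It satisfies $t\le M\le4t$. Deleting an index of $J$ changes its law by $O(1/|J|)$ in total variation, so its sensitivity is $O(1)$.

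## 4 Analysis of Two Gibbs Probability Measures

In this section, $\mathcal A$ is an admissible family.

### 4.1 Minimizing a Regular Score

Fix an index set $R$ and a number $M\ge|R|+d$, and put $r=\sqrt{dM}$. A *score* is a real function $S_z(A)$ of the dataset and of $A\in\mathcal A$. Write $\partial_iS=S_z-S_{z^{-i}}$. The score is *regular* at $z$ for $(R,M)$ if, for all $i$, $A$, and $A'$,
$$|\partial_iS(A)|\le1,\qquad|S_z(A)-S_z(A')|\le\mathrm{dist}_R(A,A'),$$
$$\sum_{i\in I}\big(\partial_iS(A)-\partial_iS(A')\big)^2\le\mathrm{dist}_R(A,A')+r. \tag{5}$$
The sum in (5) runs over the whole dataset, which may be much larger than $R$.

**Lemma 3.** There is a procedure that, whenever $S$ is regular at $z$, has sensitivity $\lesssim d$ and returns $A\in\mathcal A$ with $\mathbb E S_z(A)-\min S_z\lesssim r$.

*Proof.* **Construction.** Put $\mu=M/d$, $\rho=\mu^{-1/3}/4$, and $\rho_j=\min\{\rho,4^j/\mu\}$. Let $m$ be the first $j\ge1$ with $\rho_j=\rho$, so that $m\lesssim\log(e\mu)$. Put $\beta_j=j^3/\sqrt\mu$. Then $\beta_j\le\beta_m\lesssim1$ for $j\le m$.

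Give each $i\in R$ an independent uniform mark in $[0,1]$. Let $T_j$ be the set of indices with mark at most $\rho_j$. These sets are not output. The *cells of level $j$* group the members of $\mathcal N(T_m)$ by their trace on $T_j$. Level $0$ has one cell, and the cells of level $m$ are singletons. For a cell $C$, let
$$\Phi(C)=-\frac1{\beta_m}\log\sum_{A\in C}e^{-\beta_mS_z(A)}.$$
Starting from level $0$, choose a subcell $C_j$ of $C_{j-1}$ with probability proportional to $e^{-\beta_j\Phi(C_j)}$. Output the member of $C_m$.

**Diameters.** Let $\delta_j$ be the largest value of $\mathrm{dist}_R$ between two sets in $\mathcal A$ with the same trace on $T_j$, and let $\delta_0=M$. For $1\le j<m$,
$$\rho_j\delta_j\le\sup_{A,A'}\sum_{i\in R}(\rho_j-\mathbf 1\{i\in T_j\})\,\mathbf 1\{x_i\in A\triangle A'\}.$$
By symmetrization and (F3), the right side has expectation $\lesssim\sqrt{d\rho_jM}$. Hence $\mathbb E\delta_j\lesssim2^{-j}M$ for $j<m$.

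Two traces at distance at least $t$ agree on $T_m$ with probability at most $e^{-\rho t}$. A union bound and (F1) give $\mathbb E\delta_m\lesssim d\log(e\mu)/\rho\lesssim r$.

**Accuracy.** Let $N_j$ be the number of cells of level $j$. By (F1) and Jensen's inequality, $\mathbb E\log N_j\lesssim dj$.

Some subcell of $C_{j-1}$ has $\Phi$ at most $\Phi(C_{j-1})+(\log N_j)/\beta_m$. The Gibbs choice exceeds the minimum over subcells by at most $(\log N_j)/\beta_j$ in expectation. Since $\Phi(C_0)\le\min S_z+\delta_m$,
$$\mathbb E S_z(A)-\min S_z\lesssim r+\sum_j\frac{dj}{\beta_j}\lesssim r.$$

**Sensitivity for fixed $T_1,\dots,T_m$.** Fix $A_0\in C_{j-1}$ and a subcell $C$. Then $\partial_i\Phi(C)=\beta_m^{-1}\log\mathbb E_Ce^{\beta_m\partial_iS}$, where $\mathbb E_C$ averages over $C$ with weights $e^{-\beta_mS_z}$. The exponent is bounded, so
$$|\partial_i\Phi(C)-\partial_iS(A_0)|\lesssim\mathbb E_C|\partial_iS-\partial_iS(A_0)|.$$
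By (4) and (5), step $j$ has sensitivity $\lesssim\beta_j^2(\delta_{j-1}+r)$. By Lemma 2, the sensitivity with the cells held fixed has expectation
$$\lesssim\sum_{j\le m}\frac{j^6}{\mu}\big(2^{-j}M+r\big)\lesssim d. \tag{6}$$

**Sensitivity of the subsample.** Let $P$ be the output law on $z$, and let $P_i$ be that law conditioned on $i\notin T_m$. Under this conditioning, the sets $T_j$ are distributed as in the run on $z^{-i}$. The conditioning event has probability at least $3/4$. Convexity of $\mathsf H^2$ and (6) therefore give $\sum_i\mathsf H^2(P_i,Q_{z^{-i}})\lesssim d$.

It remains to compare $P$ with $P_i$ for $i\in R$. Let $\eta_i=\Pr(i\in T_m\mid A)$. Then $P_i/P=(1-\eta_i)/(1-\rho)$, so $\mathsf H^2(P,P_i)\lesssim\mathbb E(\eta_i-\rho)^2$. For $\rho<1/2$, the binary relative entropy satisfies
$$\mathrm{kl}(\eta\|\rho)\ge(\eta-\rho)^2\log\frac{1-\rho}{\rho}$$
(Ordentlich and Weinberger 2005). The events $\{i\in T_m\}$ are independent and $A\in\mathcal N(R)$. Hence
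$$\log\frac{1-\rho}{\rho}\,\sum_{i\in R}\mathbb E(\eta_i-\rho)^2\le I(T_m;A)\le\log|\mathcal N(R)|\lesssim d\log(e\mu).$$
Finally, $\log\frac{1-\rho}\rho\ge\frac13\log(e\mu)$, so $\sum_i\mathsf H^2(P,P_i)\lesssim d$. ∎

### 4.2 Covering One Set While Avoiding Another

Fix disjoint index sets $E$ and $R$, a threshold $\theta\ge0$, and $w\in(0,1]$. Let
$$a(A)=|E\setminus A|,\qquad b(A)=|R\cap A|,$$
$$\varphi(u)=\sqrt{d(u+d)},\qquad\psi(u)=\varphi(\max\{u,\theta\}),\qquad t(A)=e^{-\psi(b(A))}.$$
Partition $\mathcal N(E\cup R)$ into *groups* according to the trace on $E$. For a group $C$, put $Z_C=\sum_{A\in C}t(A)$. The *two-level Gibbs measure* is the normalization of
$$W(A)=e^{-\varphi(a(A))}\,Z_C^{\,w-1}\,t(A),\qquad A\in C. \tag{7}$$
The exponent $w$ keeps a group from dominating merely because it has many traces on $R$.

**Lemma 4.** The measure (7) has sensitivity $\lesssim d$. Moreover, let $\Gamma=\log|\mathcal N(E)|+w\log|\mathcal N(E\cup R)|$, and for any $A^*\in\mathcal A$ let
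$$s=a(A^*)+(b(A^*)-\theta)_++d+\Gamma^2/d.$$
Then $\mathbb E\,a(A)\lesssim s$ and $\mathbb E\,b(A)\lesssim\theta+s/w^2$.

*Proof.* **Accuracy.** Let $\Psi=\varphi(a)+w\psi(b)$. The group containing the trace of $A^*$ shows that $\|W\|_1\ge e^{-\Psi(A^*)}$. By Hölder's inequality,
$$\sum_AW(A)e^{\Psi(A)}=\sum_CZ_C^{w-1}\sum_{A\in C}t(A)^{1-w}\le\sum_C|C|^w\le e^\Gamma.$$
Thus $Y=(\Psi(A)-\Psi(A^*)-\Gamma)_+$ satisfies $\Pr(Y>y)\le e^{-y}$, and
$$\varphi(a(A))+w\big(\psi(b(A))-\varphi(\theta)\big)\le\varphi(a(A^*))+\sqrt{d(b(A^*)-\theta)_+}+\Gamma+Y.$$
Both terms on the left are nonnegative, and the right side has second moment $\lesssim ds$. This gives the two bounds.

**Sensitivity.** Delete $i\in E\cup R$ in two stages. First stop counting $i$ in $a$ and $b$, keeping the net and the groups. This gives weights $\widetilde W_i$. Then update the net and the groups, which gives the weights $W_i$ of $z^{-i}$.

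For integers $u\ge1$, the increment $\delta=\varphi(u)-\varphi(u-1)$ satisfies $\delta\le\frac12$ and $u\delta^2\le d/4$. The same holds for $\psi$. So the drop $\delta_i(A)$ in the penalty of $A$ satisfies $\sum_i\delta_i(A)^2\le d/2$.

For $i\in R$, the quantity $\log Z_C$ increases by at most $\min\{\frac12,2\mathbb E_C\delta_i\}$, where $\mathbb E_C$ averages over $C$ with weights $t$. For $i\in E$ it is unchanged. Consequently,
$$|\log(\widetilde W_i/W)|\le\tfrac12,\qquad\sum_i\Big\|\sqrt{\widetilde W_i}-\sqrt W\Big\|_2^2\lesssim d\,\|W\|_1.$$

In the second stage, suppose first that $i\in R$. The two ends of an edge in direction $i$ lie in one group and now have equal weights. One of them leaves the net. If a group loses a fraction $\epsilon$ of its weight, its surviving weights are multiplied by $(1-\epsilon)^{w-1}\le(1-\epsilon)^{-1}$. Hence $\|W_i-\widetilde W_i\|_1$ is at most twice the deleted weight. By (F2), these distances sum over $i\in R$ to $\lesssim d\|W\|_1$.

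Suppose next that $i\in E$. Pairs of groups $C,C'$ whose traces differ only at $i$ merge, and other groups are unchanged. The two groups now share the factor $c=e^{-\varphi(a)}$. Let their sums be $Z\ge Z'$, respectively. The merged sum $Z''$ lies in $[Z,Z+Z']$, and the surviving members of $C$ have $t$-mass at least $Z-Z'$. The $\ell_1$ change on this pair is therefore at most
$$c\big[Z^w+(Z')^w+(Z'')^w-2(Z'')^{w-1}(Z-Z')\big]\le c\big[(Z')^w+4Z'(Z'')^{w-1}\big]\le5c(Z')^w.$$
This is five times the smaller of the two group weights under $\widetilde W_i$. By (F2), applied to the traces on $E$, these changes also sum to $\lesssim d\|W\|_1$.

Since $(\sqrt u-\sqrt v)^2\le|u-v|$, inequality (3) completes the proof. ∎

Intersecting several draws removes most of the set to be avoided.

**Lemma 5.** Let $E,G$ be disjoint index sets, $M\ge|E|+d$, $\theta\in\{0,M\}$, and $k\ge1$. Put $L=\log(eM/d)$ and
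$$s=dL^2+\min_{A\in\mathcal A}\big\{|E\setminus A|+(|G\cap A|-\theta)_+\big\}.$$
Then $s\lesssim M$, and a procedure of sensitivity $\lesssim kd$ returns $U\subseteq\mathcal X$ with
$$\mathbb E|E\setminus U|\le C_0ks,\qquad\mathbb E|G\cap U|\lesssim\theta+s+d\ell_k^2,$$
where $C_0$ is an absolute constant.

*Proof.* The choice $A=\emptyset$ shows that $s\lesssim M$. Start with $U_0=\mathcal X$. For $j=0,\dots,k$:

1. Let $R_j=G\cap U_j$, and let $M_j$ be a size estimate of $M+|R_j|$.
2. Draw $A_j$ from (7) with the sets $E,R_j$ and $w=L/\log(eM_j/d)$.
3. Set $U_{j+1}=U_j\cap A_j$.

Return $U=U_{k+1}$. Lemmas 2 and 4 bound the sensitivity.

By (F1), $\Gamma\lesssim dL$ in each round. Hence $\mathbb E|E\setminus A_j|\lesssim s$, which gives the first bound.

Put $t_j=\mathbb E|G\cap U_j|/M$, so that $t_0\le\ell_0$. Since $1/w=1+\log(M_j/M)/L$, Lemma 4 and concavity give
$$Mt_{j+1}\lesssim\theta+s+\frac{s}{L^2}\log^2(e+t_j).$$
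In particular, $t_{j+1}\lesssim\log^2(e+t_j)$, and (2) gives $t_k\lesssim\ell_k^2$. One more step gives
$$\mathbb E|G\cap U|\lesssim\theta+s+s\ell_{k+1}^2/L^2.$$
If $L\ge\ell_{k+1}$, the last term is at most $s$. Otherwise $M\le d\ell_k$, and the last term is $\lesssim d\ell_k\ell_{k+1}^2\le d\ell_k^2$. ∎

## 5 An Auxiliary Optimization Problem

Let a classifier $g$ be wrong on the indices $E$ and correct on the remaining indices $G$. Then
$$\mathrm{err}(g\oplus B)=|E|-|E\cap B|+|G\cap B|. \tag{8}$$
Applying Lemma 3 directly to (8) requires $R=I$ and loses $\sqrt{dn}$. To lose only $\sqrt{d|E|}$, the last term is replaced by a quantity that depends on $B$ only through its trace on $E$.

Fix an admissible family $\mathcal A$, a number $M\ge|E|+d$, and $\lambda\ge1$. Put $r=\sqrt{dM}$, and let $K\subseteq[0,1]^I$ be the convex hull of the traces of $\mathcal A$. For $B\in\mathcal A$, define
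$$q_i^B(t)=\begin{cases}t^2,&i\in G,\\ \lambda(1-t)+(1-t)^2,&i\in E\cap B,\\0,&i\in E\setminus B.\end{cases}$$
With independent uniform bits $\xi_i$, let
$$v(B)=\min_{p\in K}\sum_iq_i^B(p_i),\qquad\tilde v(B)=2\,\mathbb E_\xi\min_{p\in K}\sum_i\xi_iq_i^B(p_i). \tag{9}$$

The next lemma shows that $v$ can be realized by a pairwise intersection, and that its averaged version $\tilde v$ yields a regular score.

**Lemma 6.** The following hold.

(a) For every $B\in\mathcal A$, $v(B)\le\min\{|G\cap B|,(\lambda+1)|E|\}$. Moreover, some intersection $A^*$ of two members of $\mathcal A$ satisfies
$$|G\cap A^*|+\tfrac\lambda2\,|(E\cap B)\setminus A^*|\le v(B).$$

(b) For every $B\in\mathcal A$, $0\le v(B)-\tilde v(B)\lesssim\lambda r$.

(c) For an absolute constant $C_1$, the score $S_z(B)=(\tilde v(B)-|E\cap B|)/(C_1\lambda^{3/2})$ is regular for $(E,M)$.

*Proof.* (a) The two upper bounds come from the traces of $B$ and of $\emptyset$. Let $p=p^B$ attain $v(B)$. Draw two independent members of $\mathcal A$ whose traces have mean $p$. Their intersection contains $x_i$ with probability $p_i^2$, and misses it with probability at most $2(1-p_i)$. The claimed inequality thus holds on average.

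(b) Call the indices of $G\cup(E\cap B)$ *active*, and take sums over them. Write $q_i=q_i^B$ and $c_i=q_i'(p_i)$. Then
$$q_i(t)=q_i(p_i)+c_i(t-p_i)+(t-p_i)^2,\qquad\sum_ic_i(u_i-p_i)\ge0\ \ \text{for all }u\in K, \tag{10}$$
where the inequality is first-order optimality of $p$.

For $i\in G$, $c_i=2p_i$, and $\sum_{i\in G}p_i^2\le(\lambda+1)M$ by (a). Hence
$$\|c\|_\infty\lesssim\lambda,\qquad\|c\|_2\lesssim\lambda\sqrt M. \tag{11}$$
These bounds do not involve $n$.

Let $Y=\sup_{u\in K}|\sum_i(\xi_i-\frac12)c_i(u_i-p_i)|$. A linear function attains its extrema over $K$ at traces, so (F3) and (11) give $\mathbb EY\lesssim\lambda r$.

Fix a minimizer $u=u(\xi)$ of the subsampled problem in (9). By (10),
$$0\ge\sum_i\xi_i\big(q_i(u_i)-q_i(p_i)\big)\ge-Y+\sum_i\xi_i(u_i-p_i)^2.$$
Taking expectations proves (b), and also gives
$$\mathbb E\sum_i\xi_i(u_i-p_i)^2\lesssim\lambda r. \tag{12}$$

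(c) Each $q_i$ takes values in $[0,\lambda+1]$. This gives the first two conditions of regularity. For (5), the first step is to prove
$$\sum_{i\in I}\big(\partial_i\tilde v(B)-q_i^B(p_i^B)\big)^2\lesssim\lambda^3r. \tag{13}$$

Inactive indices contribute zero. Fix an active $i$ and all the other bits. Let $u^+$ and $u^-$ be the minimizers for $\xi_i=1$ and $\xi_i=0$, and let $\Delta_i$ be the first minimum minus the second. Then $\partial_i\tilde v(B)=\mathbb E\Delta_i$.

Let $F$ be the subsampled objective without the term $i$. Convexity of $F$ and first-order optimality of $u^+$ give
$$0\le F(u^+)-F(u^-)\le-\nabla F(u^+)\cdot(u^--u^+)\le q_i'(u_i^+)(u_i^--u_i^+).$$
Now $\Delta_i=q_i(u_i^+)+F(u^+)-F(u^-)$ and $q_i'(u_i^+)=c_i+2(u_i^+-p_i)$. Therefore,
$$|\Delta_i-q_i(p_i)|\lesssim\lambda|u_i^+-p_i|+|c_i|\,|u_i^--p_i|.$$
Put $\varepsilon_i=1-2\xi_i$, so that $1-\xi_i=\xi_i+\varepsilon_i$. The left side of (13) is then
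$$\begin{aligned}&\lesssim\lambda^2\,\mathbb E\sum_i\xi_i(u_i-p_i)^2+\mathbb E\sum_i(1-\xi_i)c_i^2(u_i-p_i)^2\\&\lesssim\lambda^2\,\mathbb E\sum_i\xi_i(u_i-p_i)^2+\mathbb E\sup_{u'\in K}\sum_i\varepsilon_ic_i^2(u_i'-p_i)^2.\end{aligned}$$
The first term is $\lesssim\lambda^3r$ by (12). By (F4), the second is at most $2\,\mathbb E\sup_{u'\in K}\sum_i\varepsilon_ic_i^2(u'_i-p_i)$. By (F3) and (11), this is $\lesssim\sqrt d\,\|c\|_\infty\|c\|_2\lesssim\lambda^2r$. This proves (13).

Now compare $B$ and $B'$. Apply (10) to each of their objectives at the minimizer of the other, and add. The objectives differ in $\mathrm{dist}_E(B,B')$ terms, each with values in $[0,\lambda+1]$. Hence
$$\sum_{i\text{ active for both}}(p_i^B-p_i^{B'})^2\le(\lambda+1)\,\mathrm{dist}_E(B,B').$$
Each $q_i$ is $(\lambda+2)$-Lipschitz on $[0,1]$, so
$$\sum_{i\in I}\big(q_i^B(p_i^B)-q_i^{B'}(p_i^{B'})\big)^2\lesssim\lambda^3\,\mathrm{dist}_E(B,B').$$
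The term $|E\cap B|$ contributes only $O(\mathrm{dist}_E(B,B'))$. Together with (13) for $B$ and $B'$, this gives (5). ∎

## 6 Analysis of the Empirical Risk

### 6.1 The Algorithm

**Theorem 1.** There is an absolute constant $C$ with the following property. For every class $\mathcal H$ of VC dimension $d$ and every integer $k\ge1$, there is an algorithm $Q$ with
$$\mathrm{CMI}(Q)\le Ck^2d$$
such that, on every dataset $z$ of $n$ points,
$$\mathbb E_{f\sim Q_z}\,\mathrm{err}(f)\le\mathrm{OPT}+Ck^3\big(\sqrt{d\,\mathrm{OPT}}+d\,\ell_k\big).$$

*Proof.* For a classifier $g$, let $\mathcal A_g$ consist of $\emptyset$ and the sets $\{h\ne g\}$ with $h\in\mathcal H$. Let $\mathcal A_g^{(2)}$ be the family of their pairwise intersections. Fix a well-order on each. Both families are admissible by (F1). Put $\lambda=2(1+C_0k)$, with $C_0$ from Lemma 5.

The algorithm has four steps.

1. *Find a rough classifier.* Start from $g_0\equiv0$. For $j=0,\dots,k-1$, let $E$ and $G$ be the indices on which $g_j$ is wrong and correct. Take a size estimate $M$ of $d+|E|$. Apply Lemma 5 to $\mathcal A_{g_j}$ with $\theta=0$, and flip $g_j$ on the returned set to obtain $g_{j+1}$.
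2. *Choose which errors to correct.* For $g=g_k$, define $E$, $G$, and $M$ in the same way. Apply Lemma 3 to $\mathcal A_g$ with the score of Lemma 6(c), obtaining $B$.
3. *Enclose those errors in a small region.* Apply Lemma 5 to $\mathcal A_g^{(2)}$ and the index sets $E\cap B$ and $G$, with size parameter and threshold both equal to $M'=(\lambda+1)M$. This gives $U$.
4. *Optimize inside the region.* Let $R=I\cap U$, and take a size estimate $M''$ of $d+|R|$. Apply Lemma 3 to $\mathcal A_g^{(2)}$ with the score $\mathrm{err}(g\oplus(A\cap U))$. Output $f=g\oplus(A\cap U)$.

The score in Step 4 is regular, because the losses for $A$ and $A'$ differ only on $R\cap(A\triangle A')$.

**Information.** By Lemmas 2, 3, 5, and 6, the four steps have sensitivities $O(k^2d)$, $O(d)$, $O(kd)$, and $O(d)$ on every dataset. Lemmas 1 and 2 give the bound on CMI.

**Accuracy of Step 1.** Let $h^*\in\mathcal H$ attain $\mathrm{OPT}$, and put $\tau=\mathrm{OPT}+d\ell_k^2$. In round $j$, the set $A=\{h^*\ne g_j\}$ satisfies $|E\setminus A|+|G\cap A|=\mathrm{OPT}$. Also,
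$$d\log^2(eM/d)\lesssim\tau+d\log^2\big(e+\mathrm{err}(g_j)/\tau\big).$$
Put $t_j=\mathbb E\,\mathrm{err}(g_j)/\tau$, so that $t_0\le\ell_0$. Lemma 5, identity (8), and concavity give
$$t_{j+1}\lesssim k\big(1+\ell_k^{-2}\log^2(e+t_j)\big).$$
By (2), $t_{k-1}\lesssim k^2\ell_{k-1}^2$. One more step gives $t_k\lesssim k\log^2(ek)\lesssim k^2$. The value $r=\sqrt{dM}$ in Step 2 therefore satisfies
$$\mathbb E\,r\lesssim k\sqrt{d\tau}. \tag{14}$$

**Accuracy of Step 2.** Condition on $g$ and $M$. For $B^*=\{h^*\ne g\}$, Lemma 6 and (8) give $|E|-|E\cap B^*|+\tilde v(B^*)\le\mathrm{OPT}$. By Lemmas 3 and 6(b),
$$\mathbb E\big[\,|E|-|E\cap B|+v(B)\,\big]\le\mathrm{OPT}+O(\lambda^{3/2}r). \tag{15}$$

**Accuracy of Step 3.** Condition also on $B$. Take $A^*$ from Lemma 6(a), and write $a^*=|(E\cap B)\setminus A^*|$ and $b^*=|G\cap A^*|$. Then $b^*\le v(B)\le M'$. Moreover, $d\log^2(eM'/d)\lesssim\sqrt{dM'}\lesssim\sqrt\lambda\,r$. Lemma 5 gives
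$$\mathbb E|(E\cap B)\setminus U|\le C_0ka^*+O(k\sqrt\lambda\,r),\qquad\mathbb EM''\lesssim\lambda M+d\ell_k^2.$$
By (8),
$$\mathrm{err}\big(g\oplus(A^*\cap U)\big)\le|E|-|E\cap B|+b^*+a^*+|(E\cap B)\setminus U|.$$
The choice of $\lambda$ ensures that $b^*+(1+C_0k)a^*\le v(B)$. Hence
$$\mathbb E\,\mathrm{err}\big(g\oplus(A^*\cap U)\big)\le|E|-|E\cap B|+v(B)+O(k\sqrt\lambda\,r). \tag{16}$$

**Accuracy of Step 4.** By Lemma 3, the expected error of $f$ exceeds the left side of (16) by $\lesssim\mathbb E\sqrt{dM''}\lesssim\sqrt\lambda\,r+d\ell_k$.

Combining this with (14)–(16) and $\lambda\lesssim k$ yields
$$\mathbb E\,\mathrm{err}(f)-\mathrm{OPT}\lesssim k^{5/2}\sqrt{d\tau}\le k^3\big(\sqrt{d\,\mathrm{OPT}}+d\ell_k\big).\qquad∎$$

### 6.2 A Converse

The term $\sqrt{d\,\mathrm{OPT}}$ in Theorem 1 cannot be replaced by one of smaller order, as the following theorem shows.

**Theorem 2.** Let $\mathcal X=\{0,1,2,\dots\}$, and let $\mathcal H$ consist of the indicators of sets of at most $d$ positive integers. Let $0<\tau\le n$ and $\Delta\ge0$. Suppose an algorithm $Q$, proper or not, satisfies $\mathbb E\,\mathrm{err}(f)\le\mathrm{OPT}+\Delta$ on all datasets of $n$ points with $\mathrm{OPT}\le\tau$. Then
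$$\mathrm{CMI}(Q)\ge\frac d{16}\left\lfloor\log_{22}\frac{d\,\tau}{1088\,(\Delta+d)^2}\right\rfloor.$$

*Proof.* Let $a$ be the integer part in the statement, and assume $a\ge1$. Put $b=\lfloor8\Delta/d\rfloor+1$, so that $\Delta\le db/8$ and $b\le8(\Delta+d)/d$.

For each $x\in\{1,\dots,11^ad\}$, place in $\tilde z$ a total of $16ab^2$ pairs $((x,0),(x,1))$ and $ab$ pairs $((x,0),(x,0))$. This uses at most $17\cdot22^ab^2d\le\tau$ pairs. Fill the remaining positions with $((0,0),(0,0))$. Every $z_V$ then has $\mathrm{OPT}\le\tau$.

Let $S_x$ be the number of ones minus the number of zeros selected from the mixed pairs at $x$. For every classifier $f$,
$$\mathrm{err}(0)-\mathrm{err}(f)\le\gamma(f):=\sum_{1\le x\le11^ad}f(x)\,(S_x-ab),$$
with equality for $f\in\mathcal H$.

By the Paley–Zygmund inequality, a sum of $16b^2$ uniform signs is at least $2b$ with probability at least $3/32>1/11$. Hence $\Pr(S_x\ge2ab)\ge11^{-a}$. Split the points into $d$ blocks of size $11^a$. Each block contains a point with $S_x\ge2ab$ with probability at least $1-1/e>5/8$. Therefore, the output of $Q$ satisfies
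$$\mathbb E\gamma(f)\ge\tfrac58dab-\Delta\ge\tfrac12dab.$$

For every fixed $f$, Hoeffding's lemma gives $\mathbb E_Ve^{\gamma(f)/(8b)}\le1$. The Donsker–Varadhan inequality then gives $I(f;V)\ge\mathbb E\gamma(f)/(8b)\ge da/16$. ∎

With $\Delta=0$ and $\tau=n$, Theorem 2 gives CMI of order at least $d\log(n/d)$ for large $n/d$. Thus improper outputs do not remove the logarithm from the bound of Steinke and Zakynthinou (2020a) if the best empirical risk must be matched exactly.

## 7 Analysis of the Generalization Gap

Let the $n$ data points be independent with common law $P$. Let $L_P(f)=P(f(x)\ne y)$ and $L^*=\inf_{h\in\mathcal H}L_P(h)$. The algorithm is assumed to be measurable, which holds, for instance, when $\mathcal H$ is a countable class of measurable functions.

The following theorem bounds the population risk using only the empirical risk and the CMI. Its first inequality is a standard fast-rate CMI bound in the style of Steinke and Zakynthinou (2020a), and it holds for every algorithm.

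**Theorem 3.** Let $Q$ be the algorithm of Theorem 1. Put $\widehat L=\mathbb E\,\mathrm{err}(f)/n$ and $c=\mathrm{CMI}(Q)/n$. For every $P$,
$$\mathbb EL_P(f)\ \le\ \widehat L+2\sqrt{c\widehat L}+2c\ \le\ L^*+Ck^3\left(\sqrt{\frac{L^*d}{n}}+\frac{d\,\ell_k}{n}\right),$$
where $C$ is an absolute constant.

*Proof.* Draw the $2n$ points of $\tilde z$ independently from $P$. Let $\mathrm{err}'(f)$ count the errors on the points not selected by $V$. For fixed $f$ and $\tilde z$, and any real $t$, Hoeffding's lemma gives
$$\mathbb E_V\exp\Big(t(\mathrm{err}'-\mathrm{err})-\tfrac{t^2}2(\mathrm{err}'+\mathrm{err})\Big)\le1.$$
Write $\bar L=\mathbb EL_P(f)$. The Donsker–Varadhan inequality gives $t(\bar L-\widehat L)\le c+\frac{t^2}2(\bar L+\widehat L)$. Optimizing over $t$ yields $(\bar L-\widehat L)^2\le2c(\bar L+\widehat L)$, which implies the first inequality.

Since $\mathbb E\,\mathrm{OPT}\le nL^*$, Theorem 1 and Jensen's inequality give $\widehat L\le L^*+\epsilon$, where
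$$0\le\epsilon\lesssim k^3\big(\sqrt{L^*d/n}+d\ell_k/n\big).$$
The second inequality follows from $2\sqrt{c\widehat L}\le2\sqrt{cL^*}+c+\epsilon$ and $c\lesssim k^2d/n$. ∎

**Corollary 1.** For each fixed $k$, a single algorithm with CMI $O(d)$ has expected excess risk $O(\sqrt{L^*d/n})$ for all $P$ with $L^*\ge d\ell_k^2/n$. For $k=\log^*(n/d)$, the CMI is $O(k^2d)$, and the expected excess risk is $O(k^3)$ times (1) for all $P$. In both cases, the rate is certified by the CMI bound.

## 8 Conclusions and Final Remarks

The information that a classifier reveals about its training set can be made linear in the VC dimension while still certifying the minimax excess risk at the true noise level. This requires some slack in the empirical risk: Theorems 1 and 2 identify $\sqrt{d\,\mathrm{OPT}}$ as the necessary and sufficient order once $\mathrm{OPT}/d$ exceeds a fixed iterated logarithm of $n/d$.

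The result falls short of exact optimality when $nL^*/d$ lies below every fixed iterated logarithm of $n/d$, which includes the realizable case. There, powers of $\log^*(n/d)$ remain in both the information and the risk, and whether they can be removed is left open. The guarantees hold in expectation, and no claim of computational efficiency is made.
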